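\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\dom}{\trianglerighteq}
\newcommand{\ndom}{\ntrianglerighteq}

\title{Proportionality from Knapsack Ballots in\\ Participatory Budgeting with Project Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much proportionality knapsack ballots can guarantee when projects interact in an unknown way. Voters have monotone utilities over the bundles of $n$ projects, vote sincerely, and may be asked any number of ballots. Proportionality is measured by the factor within which a lottery over bundles is core stable. A constant factor is known to be achievable from complete rankings of the bundles.

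We show that knapsack ballots at the true costs, on all menus and with all budgets, give the factor $\Theta(\sqrt n)$. The lower bound only needs pairwise synergies. If a ballot may announce that some projects are already funded, the factor drops to $O(\log n\log\log n)$ for arbitrary interactions, and $\Omega(\log n)$ is necessary. If a ballot may display arbitrary prices, the optimal factor is $\Theta(\log n)$, and it is $O(k^2\log(2k))$, independently of $n$, when interactions involve at most $k$ projects. A single bundle achieves $O(n^{2/3})$ in the first case, and the square of the upper bound in the other cases. These results concern information, and our methods are not efficient. For arbitrary interactions, we show that a factor $n^{1-\eta}$ requires $2^{\Omega(n^\eta)}$ ballots.
\end{abstract}

\noindent\textbf{Keywords:} Participatory budgeting, Project interactions, Core, Preference elicitation

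\section{Introduction}

In participatory budgeting, a community has a budget $l$ and a list of projects, each with a cost, and it decides by a vote which projects to fund. Under \emph{knapsack voting} \citep{goel}, each voter submits the bundle that she would buy with this budget. Such a ballot evaluates projects together, which matters when they interact: a cycle lane is worth more if it leads to a new bridge, and a playground is worth less next to another one.

\citet{durand} argue that knapsack ballots can therefore be used to detect interactions, without asking the voters to describe them. They conclude by asking for methods that take interactions into account while representing groups of voters proportionally. We study these two issues together: \emph{do knapsack ballots reveal enough about the interactions to guarantee a proportional outcome?} We find that ballots at the true costs do not, however many are collected, and that a small change to the ballot improves the guarantee exponentially.

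\subsection{Related work}

The core is a strong notion of proportionality: no group of voters should be able to buy, with its share of the budget, a bundle that all its members prefer to the outcome. It may be empty, and a standard relaxation divides the share of each group by a factor $\alpha$. \citet{cheng} introduced the corresponding notion for lotteries. For arbitrary monotone preferences, \citet{jiang} proved that some lottery achieves $\alpha=2$ and that some bundle achieves $\alpha=32$. \citet{song} improved the latter factor to $6.24$. Without interactions, the core is nonempty in approval-based committee elections \citep{becker}, and the core up to one is nonempty for additive utilities \citep{skowron}. All these results take the preferences as given.

Ballot formats have mostly been compared through the welfare that they guarantee, for additive \citep{benade} or submodular \citep{yuan} utilities. For fairness, \citet{ebadian} show that rankings of single alternatives give a logarithmic approximation of proportional fairness, and \citet{connor} studies how to learn proportional committees from feedback. Questions with item prices are classical in combinatorial auctions \citep{blumrosen}, where they can simulate value queries because bidders value the money that they keep. A voter keeps no money, so her answers are purely ordinal.

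\smallskip
\noindent\textbf{Project interactions.}
\citet{jain} model interactions by a known partition of the projects. \citet{fairstein} study proportionality with such a structure, and \citet{goyal} design ballots on which voters declare the interactions inside predefined groups. \citet{durand} use no partition. They describe interactions by M\"obius transforms, often under the hypothesis that at most $k$ projects interact at a time, and estimate them from the co-occurrences of projects in knapsack ballots. We are not aware of earlier bounds on the core approximation that knapsack ballots can guarantee under unknown interactions.

\subsection{Our approach to unknown interactions}

We require the outcome to be proportional for \emph{all} the utility functions that could have produced the ballots. The following example shows the difficulty.

\begin{example}\label{ex:bridge}
There are two bridges and ten segments of a cycle lane, all of cost $1$. A voter values the bridges at $4$ and $3$. She values each segment at $1$, or at $2$ if the bridge on her way to work is built. On any menu and with any budget, she takes the bridges first and the segments next, exactly as a voter without interactions would. Yet the lane is worth at least $23$ with the right bridge, and at most $14$ with the wrong one. One different question identifies the right bridge: ``The lane is already funded. Which bridge would you add?''
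\end{example}

It is far from clear that such questions suffice in general. They do not let us compare two bundles $T$ and $T'$, since a voter who can afford each of them may answer with a mixture of both. We use this mixture instead. It spends at most half of the budget on one of the two bundles, say $T$, so it proves that $T$ is no better than $T'$ together with a half of $T$. By repeating this step, we find in any list of slightly more than logarithmically many bundles one that is provably no better than the union of the others. This turns out to be enough for proportionality.

\subsection{Overview of our results}

Table~\ref{tab:main} gives the best factor $\alpha$ that a lottery can guarantee, for sincere voters with monotone utilities. The upper bounds hold for arbitrary costs, and the lower bounds for unit costs. Except in the first row, the number of ballots is not limited.

\begin{table}[ht]
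\centering
\begin{tabular}{lccc}
\toprule
Ballot format & No interactions & Fixed order $k\ge2$ & Any order\\
\midrule
Standard: one knapsack ballot & $\Theta(n)$ & $\Theta(n)$ & $\Theta(n)$\\
Plain: any menu and budget & $\widetilde\Theta(\log n)$ & $\Theta(\sqrt n)$ & $\Theta(\sqrt n)$\\
Conditional: also funded projects & $\widetilde\Theta(\log n)$ & $\widetilde\Theta(\log n)$ & $\widetilde\Theta(\log n)$\\
Priced: also arbitrary prices & $\Theta(1)$ & $\Theta(1)$ & $\Theta(\log n)$\\
\bottomrule
\end{tabular}
\caption{Best stability factor with $n$ projects. Here $\widetilde\Theta(\log n)$ means between $\Omega(\log n)$ and $O(\log n\log\log n)$.}
\label{tab:main}
\end{table}

\begin{itemize}
\item In Section~\ref{sec:breadth}, we reduce stability to a property of the answers of a single voter. The reduction gives lotteries, and also single bundles with a weaker factor.
\item In Section~\ref{sec:plain}, we prove that plain ballots give exactly $\Theta(\sqrt n)$. The lower bound holds in the satisfaction model of \citet{durand}, with pairwise synergies that affect no ballot.
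\item In Section~\ref{sec:conditional}, we show that conditional ballots give $O(\log n\log\log n)$ for interactions of any order and any sign.
\item In Section~\ref{sec:priced}, we prove the tight bound $\Theta(\log n)$ for priced ballots, and a bound independent of $n$ under the $k$-additivity hypothesis.
\item In Section~\ref{sec:number}, we show that, for arbitrary interactions, these guarantees cannot be obtained from polynomially many ballots.
\end{itemize}

\section{Preliminaries}

A \emph{budgeting scenario} consists of a set $A$ of $n\ge2$ projects with positive costs $c(a)$, a set $V$ of $v$ voters, and a budget $l$. For a vector $p$ indexed by projects, we write $p(X)=\sum_{a\in X}p(a)$. A \emph{bundle} $B\subseteq A$ is \emph{feasible} if $c(B)\le l$. Given bundles $T_j$ and a set $S$ of indices, we write $T_S=\bigcup_{j\in S}T_j$. The set of \emph{cheap} projects is $Z=\{a: c(a)\le l/(2n)\}$, so that $c(Z)\le l/2$. Logarithms are in base $2$.

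\smallskip
\noindent\textbf{Utility functions.}
Each voter $i$ has a utility function $u_i:2^A\to\mathbb{R}$. Throughout the paper, utility functions satisfy $u(\emptyset)=0$ and are \emph{monotone}: $u(X)\le u(Y)$ if $X\subseteq Y$. The M\"obius transform $m$ of $u$ is defined by $u(X)=\sum_{C\subseteq X}m(C)$. The function $u$ is \emph{$k$-additive} if $m(C)=0$ whenever $|C|>k$, that is, if $u$ is a polynomial of degree at most $k$ in the indicator vector of $X$. The values $m(C)$ may have either sign. We denote by $\U_k$ the class of $k$-additive utility functions. Thus $\U_1$ contains the linear ones, and $\U_n$ contains all of them.

\smallskip
\noindent\textbf{Ballot formats.}
A \emph{question} consists of a menu $M\subseteq A$, prices $p(a)\ge0$ for $a\in M$, and a budget $b\ge0$. A set $X$ is \emph{affordable} if $X\subseteq M$ and $p(X)\le b$. The voter answers with an affordable set of maximum utility. We consider four nested formats.
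\begin{itemize}
\item The \emph{standard} format has the single question $(A,c,l)$.
\item The \emph{plain} format has all the questions with $p=c$.
\item The \emph{conditional} format has all the questions with $p(a)\in\{0,c(a)\}$ for each $a$. The projects of price $0$ are announced as already funded.
\item The \emph{priced} format has all the questions.
\end{itemize}

\noindent\textbf{Budgeting methods.}
The \emph{sheet} of a voter lists one answer to each question of the format. A utility function is \emph{compatible} with the sheet if all these answers are optimal for it. A \emph{method} receives the scenario and the sheets, and returns a lottery over feasible bundles. It is \emph{deterministic} if it always returns a single bundle. Since a method sees all the answers, our lower bounds apply to every adaptive way of asking questions.

\begin{definition}
Let $\alpha\ge1$. A random feasible bundle $B$ is \emph{$\alpha$-stable} if, for every $T\subseteq A$,
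\begin{equation}\label{eq:stable}
\E\,\bigl|\{i\in V: u_i(T)>u_i(B)\}\bigr|\ \le\ \alpha\, v\,\frac{c(T)}{l}.
\end{equation}
A method \emph{guarantees} $\alpha$ on $\U_k$ if its output is $\alpha$-stable for all the utility functions $u_i\in\U_k$ compatible with the sheets.
\end{definition}

This is the stability notion of \citet{jiang}, with a weak inequality. Note that \eqref{eq:stable} is trivial when $c(T)\ge l/\alpha$.

The lower bounds of Table~\ref{tab:main} share one averaging argument. We fix the sheets, and hence the lottery. We then draw at random compatible utility functions and a bundle $T$ of a fixed cost. Suppose that, for each feasible $B$, the expected fraction of voters who prefer $T$ to $B$ is at least $\beta$. Then some draw shows that
\begin{equation}\label{eq:lower}
\alpha\ \ge\ \beta\, l/c(T).
\end{equation}
We give the constructions for particular values of $n$. The other values are reached by adding worthless projects, which the voters leave out of their answers.

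\section{From dominance to stability}\label{sec:breadth}

A sheet only determines a partial order on the bundles. We isolate the property of this order that we need.

\begin{definition}
A \emph{dominance relation} is a transitive relation $\dom$ on $2^A$ such that $X\supseteq Y$ implies $X\dom Y$. For an integer $d\ge1$, it has \emph{breadth at most $d$} if, among any $d+1$ feasible bundles $T_1,\dots,T_{d+1}$, some $T_j$ satisfies $\bigcup_{j'\ne j}T_{j'}\dom T_j$.
\end{definition}

A complete ranking has breadth $1$. The first lemma is a form of the sampling lemma of \citet{gartner}. The next two adapt the minimax and iterated rounding arguments of \citet{jiang} to partial orders.

\begin{lem}\label{lem:sample}
Let $\dom$ have breadth at most $d$, and let $T_0,\dots,T_K$ be independent and identically distributed feasible bundles. Then $\Pr[T_1\cup\dots\cup T_K\ndom T_0]\le d/(K+1)$.
\end{lem}

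\begin{proof}
Call an index bad if its bundle is not dominated by the union of the $K$ others. Among $d+1$ bad indices, one bundle would be dominated by the union of the $d$ others, and hence by the union of all the others. So at most $d$ indices are bad. By symmetry, all the indices are equally likely to be bad.
\end{proof}

In the next two lemmas, each voter $i$ has a dominance relation $\dom_i$ of breadth at most $d$, and $0<h\le l$.

\begin{lem}\label{lem:lottery}
For each $N\subseteq V$, there is a random bundle $R$ of cost at most $h$ such that, for each feasible $T$,
\[
\sum_{i\in N}\Pr[R\ndom_i T]\le 4d\,|N|\,c(T)/h .
\]
\end{lem}

\begin{proof}
Consider the finite zero-sum game in which we choose $R$ of cost at most $h$, an opponent chooses a feasible $T$, and we pay $|\{i\in N:R\ndom_i T\}|-4d|N|c(T)/h$. By the minimax theorem, it suffices to answer each distribution $\nu$ of $T$ with an expected payment of at most $0$.

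Let $\gamma$ be the expected cost of $T$. If $\gamma=0$, take $R=\emptyset$. Otherwise, let $K=\lfloor h/(2\gamma)\rfloor$. The union of $K$ independent draws from $\nu$ has expected cost at most $h/2$, so it costs at most $h$ with probability at least $1/2$. Let $R$ be this union, conditioned on that event. By Lemma~\ref{lem:sample}, for each voter $i$ and an independent $T\sim\nu$,
\[
\Pr[R\ndom_i T]\le \frac{2d}{K+1}\le \frac{4d\gamma}{h}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:round}
There is a bundle $R$ of cost at most $h$ such that $|\{i\in V:R\ndom_i T\}|\le 384\,d^2\,v\,c(T)/h$ for each feasible $T$.
\end{lem}

\begin{proof}
We proceed in stages $s=0,1,\dots$, with $N_0=V$ and $h_s=\frac h3(\frac23)^s$. Let $\pi_s$ be the lottery of Lemma~\ref{lem:lottery} for the voters $N_s$ and the cost bound $h_s/(4d)$. Let $R_s$ be the union of $4d$ independent draws from $\pi_s$. Say that $i\in N_s$ is \emph{served} if $\Pr_{X\sim\pi_s}[R_s\ndom_i X]<1/2$. By Lemma~\ref{lem:sample}, the expectation of this probability over $R_s$ is below $1/4$. Each voter is thus served with probability at least $1/2$. We fix an $R_s$ that serves at least half of $N_s$, and let $N_{s+1}$ be the other voters. When no voter is left, we return $R=\bigcup_s R_s$, which costs at most $\sum_s h_s\le h$.

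Suppose that $i$ is served at stage $s$ and that $R\ndom_i T$. By transitivity, each $X$ with $R_s\dom_i X$ satisfies $X\ndom_i T$. Hence $\Pr_{X\sim\pi_s}[X\ndom_i T]>1/2$. By the choice of $\pi_s$, and since $|N_s|\le 2^{-s}v$, the number of such voters is at most
\[
\frac{32\,d^2\,|N_s|\,c(T)}{h_s}\le 96\,d^2\Bigl(\frac34\Bigr)^{s}\frac{v\,c(T)}{h}.
\]
Summing over $s$ concludes the proof.
\end{proof}

\section{Knapsack ballots at the true costs}\label{sec:plain}

We first note that a single ballot gives only the trivial guarantee.

\begin{prop}\label{prop:standard}
In the standard format, a deterministic method guarantees $n$ on $\U_n$, and every guarantee on $\U_1$ is $\Omega(n)$.
\end{prop}

\begin{proof}
Fund all the projects of cost at most $l/n$. Any $T$ that is not included in this bundle costs more than $l/n$, which gives $\alpha=n$.

For the lower bound, take $n=2l$ projects of cost $1$, and two voters whose ballots $A_1,A_2$ partition $A$. Draw a project $a$ uniformly, and let $u_i(X)=|X\cap A_i|+l\cdot\ind{a\in X\cap A_i}$. A feasible $B$ misses $a$ with probability at least $1/2$, and then one voter prefers $T=\{a\}$. By \eqref{eq:lower}, $\alpha\ge l/4$.
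\end{proof}

We now turn Example~\ref{ex:bridge} into a lower bound for all plain ballots. The construction lies in the model of \citet{durand}: there is one function $u$ for all the voters, and $u_i(X)=u(X\cap A_i)$, where $A_i$ is the standard ballot of voter $i$.

\begin{prop}\label{prop:plainlower}
In the plain format, every guarantee on $\U_2$ is $\Omega(\sqrt n)$.
\end{prop}

\begin{proof}
Let $g(x)=2x$. We only use that $g(0)=0$, that $g$ is nondecreasing, and that $g(x)-x$ is nondecreasing for $x\ge1$. Let $K\ge4$ be even, and let $t=K+g(K)$. All the projects cost $1$. They form a set $Y$ of size $t$ and sets $P_1,\dots,P_t$ of size $K$, all disjoint. The budget is $l=tK/2$. There are $t$ voters, and $A_i=P_i\cup Y$. Each $P_i$ contains a hidden \emph{key} $a_i$, and
\[
u(X)=|X|+\sum_{i=1}^t\Bigl(g(|X\cap P_i|)+\ind{a_i\in X}\,|X\cap Y|\Bigr),\qquad u_i(X)=u(X\cap A_i).
\]
These functions are monotone and $2$-additive.

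\emph{The sheets do not depend on the keys.} Voter $i$ orders $A_i$ once, with $P_i$ before $Y$. On the question $(M,c,b)$, she answers with the first $s=\min\{\lfloor b\rfloor,|M\cap A_i|\}$ projects of $M\cap A_i$. This answer has $x^*=\min\{s,|M\cap P_i|\}$ projects of $P_i$. To see that it is optimal, it suffices by monotonicity to compare it with a set $X\subseteq M\cap A_i$ of size $s$. Let $x=|X\cap P_i|\le x^*$.
\begin{itemize}
\item If $a_i\notin X$, then $u_i(X)=s+g(x)\le s+g(x^*)$, and the answer is worth at least as much.
\item If $a_i\in X$, then $x\ge1$ and $u_i(X)=s+g(x)+(s-x)\le s+g(x^*)+(s-x^*)$. The answer attains this value, because either $s=x^*$, or it contains all of $M\cap P_i$ and hence the key.
\end{itemize}
Since $|A_i|\le l$, her standard ballot is indeed $A_i$.

\emph{The objection.} Draw the keys uniformly, and let $T=Y\cup\{a_1,\dots,a_t\}$. Then $c(T)=2t$ and $u_i(T)\ge2t+1$. If $a_i\notin B$, then $u_i(B)\le t+K+g(K)=2t$. A feasible $B$ contains at most $l/K=t/2$ keys in expectation. By \eqref{eq:lower} with $\beta=1/2$, we get $\alpha\ge K/8$, while $n=t(K+1)=3K(K+1)$.
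\end{proof}

The same sheets are obtained when the synergy terms are deleted from $u$. No statistic of the ballots, and in particular no co-occurrence rate, can therefore detect these synergies. One may also ask that $u$ be \emph{cost consistent} in the sense of \citet{durand}, which here means that all the single projects have the same utility. The proof then applies with $g(x)=\max\{x-1,0\}$, which gives $\Omega(\sqrt n)$ on $\U_n$, and with $g(x)=\binom x2$, which gives $\Omega(n^{1/3})$ on $\U_2$.

The next result shows that interactions of higher order do no further harm.

\begin{prop}\label{prop:plainupper}
In the plain format, a method guarantees $4\sqrt n+8$ on $\U_n$, and a deterministic method guarantees $O(n^{2/3})$.
\end{prop}

\begin{proof}
Let $d\ge1$ be an integer and $\alpha\ge 1$ be such that $2n/\alpha\le d$, and let $b=l/\alpha$. For a utility function $u$, let
\[
\bar u(R)=\max\{u(X): X\subseteq Z\cup R,\ c(X)\le b\}.
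\]
Write $R\dom_i T$ if $\bar u(R)\ge\bar u(T)$ for every $u$ compatible with the sheet of voter $i$. This is a dominance relation, and we claim that its breadth is at most $d$.

Given $T_1,\dots,T_{d+1}$, let $X$ be her answer on the menu $Z\cup T_1\cup\dots\cup T_{d+1}$ with budget $b$. Each project outside $Z$ costs more than $l/(2n)$, so $|X\setminus Z|\le 2n/\alpha\le d$. Hence $X\setminus Z$ is covered by $d$ of the bundles. If $R$ is their union and $T_j$ is the remaining bundle, then $\bar u(R)\ge u(X)\ge\bar u(T_j)$ for every compatible $u$. This proves the claim.

Apply Lemma~\ref{lem:lottery} or Lemma~\ref{lem:round} with $h=l/2$, and return $B=Z\cup R$. Only the bundles $T$ with $c(T)\le b$ matter in \eqref{eq:stable}. For them, $R\dom_i T$ implies $u_i(B)\ge\bar u_i(R)\ge\bar u_i(T)\ge u_i(T)$. The lottery is thus $\alpha$-stable for $d=\lceil\sqrt n/2\rceil$ and $\alpha=8d$. The single bundle is $\alpha$-stable for $d=\lceil(n/384)^{1/3}\rceil$ and $\alpha=768d^2$. Both choices satisfy $2n/\alpha\le d$.
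\end{proof}

\section{Ballots with projects already funded}\label{sec:conditional}

Fix a voter and a class $\U_k$. We write $X\succeq Y$ if $u(X)\ge u(Y)$ for every $u\in\U_k$ compatible with her sheet. The following lemma replaces the comparison of two bundles.

\begin{lem}\label{lem:duel}
Let $F,Y,Y'\subseteq A$, and let $p,p'$ be price vectors with $p(Y)\le b$ and $p'(Y')\le b$. In the priced format, at least one of the following holds:
\begin{itemize}
\item there is $\hat Y\subseteq Y$ with $p(\hat Y)\le b/2$ and $F\cup Y'\cup\hat Y\succeq F\cup Y$;
\item there is $\hat Y'\subseteq Y'$ with $p'(\hat Y')\le b/2$ and $F\cup Y\cup\hat Y'\succeq F\cup Y'$.
\end{itemize}
If $p=p'=c$, this also holds in the conditional format.
\end{lem}

\begin{proof}
Consider the menu $F\cup Y\cup Y'$ with budget $b$. The projects of $F\cup(Y\cap Y')$ are free. The other projects of $Y$ are priced by $p$, and those of $Y'$ by $p'$. Both $F\cup Y$ and $F\cup Y'$ are affordable, so the answer $X$ satisfies $X\succeq F\cup Y$ and $X\succeq F\cup Y'$.

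Let $\hat Y=X\setminus(F\cup Y')$ and $\hat Y'=X\setminus(F\cup Y)$. Then $p(\hat Y)+p'(\hat Y')\le b$, so one of these terms is at most $b/2$. It remains to note that $X$ is included both in $F\cup Y'\cup\hat Y$ and in $F\cup Y\cup\hat Y'$.
\end{proof}

To repeat this step, all the bundles must be compared in the same context $F$. We therefore add the \emph{whole} opposing bundle to the context, and not only the part that the voter selected.

\begin{prop}\label{prop:condupper}
In the conditional format, a method guarantees $O(\log n\log\log n)$ on $\U_n$, and a deterministic method guarantees $O((\log n\log\log n)^2)$.
\end{prop}

\begin{proof}
Write $R\dom T$ if $Z\cup R\succeq Z\cup T$. Let $L=\lceil\log(2n)\rceil$, and choose an integer $K=O(L\log L)$ such that $K>Lr$, where $r=\lfloor\log K\rfloor+1$. We show that $\dom$ has breadth at most $K-1$. Lemmas~\ref{lem:lottery} and~\ref{lem:round}, with $h=l/2$ and $B=Z\cup R$, then give the result.

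Let $T_1,\dots,T_K$ be feasible. For $s=0,\dots,L$, we construct a set $S$ of at most $sr$ indices and, for each $j\notin S$, a set $Y_j\subseteq T_j$ such that
\[
c(Y_j)\le l/2^s\qquad\text{and}\qquad Z\cup T_S\cup Y_j\succeq Z\cup T_j .
\]
For $s=0$, take $S=\emptyset$ and $Y_j=T_j$.

To go from $s$ to $s+1$, apply Lemma~\ref{lem:duel} to each pair $Y_j,Y_{j'}$, with $F=Z\cup T_S$ and $b=l/2^s$. Say that $j'$ \emph{beats} $j$ if the lemma gives a subset $\hat Y$ of $Y_j$. In each pair, one index beats the other. Some index therefore beats at least half of the others. We select it, discard it together with the indices that it beats, and repeat. This gives a set $D$ of at most $r$ indices such that each $j\notin S\cup D$ is beaten by some $j'\in D$. Replace $Y_j$ by the corresponding $\hat Y$, and $S$ by $S\cup D$. Since $Y_{j'}\subseteq T_D$, both conditions hold for $s+1$.

After $L$ rounds, some index $j$ is not in $S$. We have $c(Y_j)\le l/(2n)$, so $Y_j\subseteq Z$. Hence $T_S\dom T_j$.
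\end{proof}

A logarithmic factor is needed even without interactions. As in the lower bound of \citet{ebadian} for proportional fairness, the reason is that a ranking does not show where the values drop.

\begin{prop}\label{prop:condlower}
In the conditional format, every guarantee on $\U_1$ is $\Omega(\log n)$.
\end{prop}

\begin{proof}
Take $L\ge4$ disjoint blocks of $2^{L-1}$ projects of cost $1$, so that $n=L2^{L-1}$, and let $l=n/8$. There is one voter for each sequence $(S_0,\dots,S_{L-1})$ of sets lying in distinct blocks, with $|S_j|=2^j$. She ranks $S_0$ first, then $S_1$, and so on, and the other projects last. She answers each question with the free projects and the $\lfloor b\rfloor$ best ranked other projects of the menu (all of them if there are fewer).

Draw a block $T$ uniformly. The voter with $S_j\subseteq T$ receives the utility function $u(X)=|X\cap(S_0\cup\dots\cup S_j)|$, which is compatible with her sheet and satisfies $u(T)=2^j$. Fix a feasible $B$, and draw the voter uniformly as well. The index $j$ is uniform and independent of the voter. By symmetry, $\E\,|B\cap S_{j'}|\le2^{j'}/8$ for each $j'$. Given $j$, we thus have $\E\,u(B)\le2^j/4$, and $u(B)<u(T)$ with probability at least $3/4$. By \eqref{eq:lower}, $\alpha\ge3L/32$.
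\end{proof}

\section{Ballots with arbitrary prices}\label{sec:priced}

\subsection{Interactions of any order}

Prices let us apply Lemma~\ref{lem:duel} to sets of different sizes, and to measure sizes with any weights. Fix a set $F$ and bundles $(T_j)_{j\in I}$. For $j\in I$ and $S\subseteq I\setminus\{j\}$, a \emph{remnant} of $(j,S)$ is a set $Y\subseteq T_j$ such that
\[
F\cup T_S\cup Y\succeq F\cup T_j .
\]
The set $T_j$ is always a remnant. Let
\[
\delta(j,S)=\max_w\ \min_Y\ w(Y),
\]
where $w$ ranges over the probability vectors on $A$, and $Y$ over the remnants of $(j,S)$. This quantity lies in $[0,1]$ and does not increase when $S$ grows. By the minimax theorem, there is a random remnant that contains each project with probability at most $\delta(j,S)$.

\begin{lem}\label{lem:shrink}
In the priced format, let $|I|=q+1\ge2$. Some $j\in I$ satisfies $\delta(j,I\setminus\{j\})\le2^{-q/2}$, and at least a third of the indices $j\in I$ satisfy $\delta(j,I\setminus\{j\})\le2^{-q/4}$.
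\end{lem}

\begin{proof}
We first show that, for distinct $j,j'\notin S$,
\begin{equation}\label{eq:halve}
\delta(j,S\cup\{j'\})\le\tfrac12\,\delta(j,S)\qquad\text{or}\qquad\delta(j',S\cup\{j\})\le\tfrac12\,\delta(j',S).
\end{equation}
This is clear if $\delta(j,S)$ or $\delta(j',S)$ is $0$. Otherwise, let $w$ and $w'$ attain the maxima that define the two left-hand sides. Choose a remnant $Y$ of $(j,S)$ with $w(Y)\le\delta(j,S)$, and a remnant $Y'$ of $(j',S)$ with $w'(Y')\le\delta(j',S)$. Apply Lemma~\ref{lem:duel} in the context $F\cup T_S$, with $p=w/\delta(j,S)$, $p'=w'/\delta(j',S)$ and $b=1$. In the first case of the lemma, $\hat Y$ is a remnant of $(j,S\cup\{j'\})$, so $\delta(j,S\cup\{j'\})\le w(\hat Y)\le\delta(j,S)/2$. The second case is symmetric. This proves \eqref{eq:halve}.

Now order $I$ uniformly at random as $(x_1,\dots,x_q,j)$, and let $S_s=\{x_1,\dots,x_s\}$. Let $H$ be the number of steps $s\in\{1,\dots,q\}$ such that $\delta(j,S_s)\le\delta(j,S_{s-1})/2$. Given $S_{s-1}$ and the pair $\{x_s,j\}$, both orders of this pair are equally likely. By \eqref{eq:halve}, each step is counted with probability at least $1/2$, so $\E H\ge q/2$. Hence $H\ge q/2$ for some order. Since $H\le q$, we also have $\Pr[H\ge q/4]\ge1/3$. The lemma follows, because $j$ is uniform and $\delta(j,I\setminus\{j\})\le2^{-H}$.
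\end{proof}

\begin{prop}\label{prop:priceupper}
In the priced format, a method guarantees $8\log n+8$ on $\U_n$, and a deterministic method guarantees $O(\log^2n)$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:shrink} to any $q+1$ bundles, with $F=\emptyset$ and $q=2\lfloor\log n\rfloor+2$. Some $j$ has $\delta(j,I\setminus\{j\})<1/n$. With the uniform vector $w$, this shows that the empty set is a remnant, that is, $T_{I\setminus\{j\}}\succeq T_j$. Hence $\succeq$ has breadth at most $q$. We conclude by Lemmas~\ref{lem:lottery} and~\ref{lem:round} with $h=l$.
\end{proof}

This repeated halving cannot be avoided. In particular, the constant factor available from complete rankings is out of reach of any procedure that learns the preferences only by asking voters to spend a budget at per-project prices.

\begin{prop}\label{prop:pricelower}
In the priced format, for $2\le k\le n$, every guarantee on $\U_k$ is $\Omega(\log k)$.
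\end{prop}

\begin{proof}
Let $K\ge4$ and $t=K2^{K-1}$. The projects cost $1$ and form blocks $P_1,\dots,P_K$, each a copy of $\{1,\dots,t\}$. The budget is $l=Kt/4$. There is one voter for each ordering of $\{1,\dots,t\}$. Fix a voter. For $1\le r\le K$, cut each block, in her order, into $2^{r-1}$ intervals of equal length, called the \emph{cells of level $r$}. A cell of level $1$ is a block, and a cell of level $K$ has $K$ projects. A bundle $X$ \emph{supports} a set $J\subseteq\{1,\dots,K\}$ if, for each $j\in J$, it contains a cell of level $|J|$ of $P_j$.

\smallskip
\noindent\textbf{Fact 1.} \emph{If $X$ supports $J$ and $X'$ supports $J'$, then for any prices $p$, some $X''\subseteq X\cup X'$ supports $J\cup J'$ and satisfies $p(X'')\le\max\{p(X),p(X')\}$.}

\noindent\emph{Proof of the fact.} This is clear if one of $J,J'$ contains the other. Otherwise, $r=|J\cup J'|$ exceeds $|J|$ and $|J'|$. Each cell used by $X$ or $X'$ then splits into at least two cells of level $r$, and we keep the cheapest one. The union of the cells kept supports $J\cup J'$, and its price is at most $p(X)/2+p(X')/2$.

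\smallskip
With $X'=X$, the fact shows that $X$ supports a largest set $J(X)$, which grows with $X$. It also shows that, for each question, the sets supported by affordable bundles have a largest element $J^*$. The voter answers with an affordable $X$ such that $J(X)=J^*$. This sheet is compatible with each of the $K$ utility functions
\[
u^{(j)}(X)=|J(X)|+K\cdot\ind{j\in J(X)} .
\]

Draw $j$ uniformly, give each voter her function $u^{(j)}$, and let $T=P_j$. Then $u^{(j)}(T)=K+1$, while $u^{(j)}(B)<K$ unless $B$ contains a cell of level $K$ of $P_j$. A feasible $B$ satisfies $|B\cap P_j|\le t/2$ with probability at least $1/2$. In that case, for a uniform voter, each of the $2^{K-1}$ cells of level $K$ of $P_j$ lies in $B$ with probability at most $2^{-K}$. At least half of the voters then prefer $T$. By \eqref{eq:lower} with $\beta=1/4$, we get $\alpha\ge K/16$.

The utility functions depend on only $K^22^{K-1}$ projects, so they are $k$-additive when $K^22^{K-1}\le k$. We take the largest such $K$. For $k<128$, the bound $\alpha\ge1$ suffices.
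\end{proof}

\subsection{The $k$-additivity hypothesis}

For $k$-additive utilities we can stop halving long before the remnant is empty, because a sparse random remnant has little value. This follows from the bound on the fractional block sensitivity of polynomials \citep{kulkarni}. We give a proof of the real-valued form that we need, following the argument of \citet{anshu}.

\begin{lem}\label{lem:poly}
Let $g:2^X\to[0,\Gamma]$ be a polynomial of degree at most $k$ with $g(\emptyset)=0$. Let $Y\subseteq X$ be a random set that contains each element with probability at most $\varepsilon>0$. Then $\E\,g(Y)\le\frac{\pi^2}{4}k^2\varepsilon\,\Gamma$. In particular, $\E\,g(Y)\le\Gamma/2$ if $\varepsilon=1/(5k^2)$.
\end{lem}

\begin{proof}
By continuity, we may assume that $Y$ is uniform on a list $Y_1,\dots,Y_N$ in which each element appears at most $\varepsilon N$ times. By repeating the list, $N$ can be made arbitrarily large. Let $r=\lceil\frac\pi2\sqrt{\varepsilon N}\rceil$, let $C_r$ be the Chebyshev polynomial defined by $C_r(\cos\theta)=\cos r\theta$, and let
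\[
\varphi(x)=\tfrac12\Bigl(1-C_r\bigl(1-x\,(1-\cos(\pi/r))\bigr)\Bigr).
\]
Then $\varphi(0)=0$ and $\varphi(1)=1$. Moreover, $\varphi$ maps $[0,\varepsilon N]$ into $[0,1]$, because $\varepsilon N(1-\cos(\pi/r))\le\varepsilon N\pi^2/(2r^2)\le2$.

The multilinear extension of $g$ maps $[0,1]^X$ into $[0,\Gamma]$. For $z\in\{0,1\}^N$, let $G(z)$ be its value at the point whose coordinate $a$ is $\varphi(\sum_{s:\,a\in Y_s}z_s)$. The polynomial $G$ has degree at most $kr$ and values in $[0,\Gamma]$. It is $0$ at the origin and $g(Y_s)$ at the $s$-th unit vector.

Let $f(\theta)$ be the expectation of $G(z)$ when the $z_s$ are independent and equal to $1$ with probability $\theta$. Then $f$ is a polynomial of degree at most $kr$ from $[0,1]$ to $[0,\Gamma]$, and $f'(0)=\sum_s g(Y_s)$. By Markov's inequality for polynomials, a polynomial of degree $D$ from $[0,1]$ to $[0,\Gamma]$ has derivative at most $D^2\Gamma$ on $[0,1]$. Hence $\E\,g(Y)\le k^2r^2\Gamma/N$, and we let $N$ tend to infinity.
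\end{proof}

\begin{prop}\label{prop:kadd}
In the priced format, a method guarantees $240\,k^2\lceil\log(5k^2)\rceil$ on $\U_k$, and a deterministic method guarantees $O(k^4\log^2(2k))$.
\end{prop}

\begin{proof}
Let $\varepsilon=1/(5k^2)$, $q=4\lceil\log(5k^2)\rceil$ and $d=15k^2q$. By Lemmas~\ref{lem:lottery} and~\ref{lem:round} with $h=l$, it suffices to show that $\succeq$ has breadth at most $d$. Let $(T_j)_{j\in J}$ be $d+1$ bundles.

\emph{Choice of the index.} Let $j\in J$ and $Q\subseteq J\setminus\{j\}$ with $|Q|=q$. Call $(j,Q)$ \emph{good} if $\delta(j,Q)\le\varepsilon$, where remnants are defined with $I=Q\cup\{j\}$ and $F=T_{J\setminus I}$. Applying Lemma~\ref{lem:shrink} to each $I$ shows that at least a third of the pairs are good. Draw $j$ uniformly, and a uniform partition of $J\setminus\{j\}$ into $15k^2$ groups of size $q$. In expectation, at least $5k^2$ groups form a good pair with $j$. We fix an index $j$ and $5k^2$ disjoint such groups. This choice depends only on the sheet.

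Let $U=T_J$ and $W=T_{J\setminus\{j\}}$. Take any compatible $u\in\U_k$, and let
\[
\Delta=u(U)-u(T_j),\qquad\Gamma=u(U)-u(W).
\]
We have to show that $\Gamma\le\Delta$.

\emph{One group has little value.} The function $D\mapsto u(U)-u(U\setminus D)$, for $D\subseteq U\setminus T_j$, has degree at most $k$, has values in $[0,\Delta]$, and vanishes on $\emptyset$. For our $5k^2$ groups $Q$, the sets $U\setminus T_{J\setminus Q}$ are disjoint subsets of $U\setminus T_j$. Applying Lemma~\ref{lem:poly} to one of them drawn uniformly, we find a group $Q$ such that
\[
u(T_{J\setminus Q})\ge u(U)-\Delta/2 .
\]

\emph{This group can replace most of $T_j$.} Since $(j,Q)$ is good, there is a random $Y\subseteq T_j$ that contains each project with probability at most $\varepsilon$, and that always satisfies $u(W\cup Y)\ge u(T_{J\setminus Q})$. The function $Y\mapsto u(W\cup Y)-u(W)$ has degree at most $k$, has values in $[0,\Gamma]$, and vanishes on $\emptyset$. By Lemma~\ref{lem:poly},
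\[
u(U)-\Delta/2\ \le\ \E\,u(W\cup Y)\ \le\ u(W)+\Gamma/2\ =\ u(U)-\Gamma/2 .
\]
Hence $\Gamma\le\Delta$, and $W\succeq T_j$.
\end{proof}

We can now collect the results of Sections~\ref{sec:plain} to~\ref{sec:priced}.

\begin{theorem}\label{thm:main}
For each of the four formats, and for each of the classes $\U_1$, $\U_k$ with $k\ge2$ fixed, and $\U_n$, the best factor guaranteed by a method that sees the complete sheets and returns a lottery is as in Table~\ref{tab:main}.
\end{theorem}

\begin{proof}
Upper bounds carry over to richer formats and smaller classes, and lower bounds to poorer formats and larger classes. Propositions~\ref{prop:standard} to~\ref{prop:kadd} then give every entry, except the upper bound for plain ballots on $\U_1$. For a linear utility function, a conditional question is answered by taking the free projects together with the plain answer on the rest of the menu. Proposition~\ref{prop:condupper} thus applies to this entry too.
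\end{proof}

\section{The number of questions}\label{sec:number}

Our methods may consult a very large number of answers. For arbitrary interactions, a superpolynomial number is necessary.

\begin{prop}\label{prop:number}
Let $n$ be even and $3\le t\le n/2$. If a method asks, adaptively and possibly at random, at most $2^t/(64n^2)$ priced questions in total on scenarios with $4n$ voters, then its guarantee on $\U_n$ is at least $n/(8t)$.
\end{prop}

\begin{proof}
The projects cost $1$, and $l=n/2$. Give each of the $v=4n$ voters $2^{t-3}$ independent uniform sets of size $t$, called her \emph{decoys}, and let $\varepsilon=16n^2/2^t$. We can fix the decoys so that two properties hold.
\begin{itemize}
\item Whenever a fraction at least $\varepsilon$ of the sets of size $t$ is affordable, each voter has an affordable decoy. Indeed, the affordable sets of a question are given by a threshold function, and there are at most $2^{n^2}$ of these \citep{muroga}. So the property fails with probability at most $4n\,2^{n^2}e^{-2n^2}<1/2$.
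\item Each feasible bundle contains a decoy of fewer than half of the voters. Indeed, it contains a decoy of a given voter with probability at most $1/8$. So the property fails with probability at most $2^n2^v8^{-v/2}<1/2$.
\end{itemize}
Draw a uniform set $T$ of size $t$. A voter has utility $2$ for the bundles that contain one of her decoys, $1$ for the other bundles that contain $T$, and $0$ otherwise. She answers with her first affordable decoy if there is one, otherwise with $T$ if it is affordable, and otherwise with $\emptyset$.

Fix the random choices of the method, and let $B$ be its output when the voters value only their decoys. By the first property, $T$ changes each answer of this run with probability at most $\varepsilon$, and so it changes some answer with probability at most $1/4$. Moreover, $\Pr[T\subseteq B]\le1/8$. With probability at least $1/2$, the output is thus $B$ and does not contain $T$. By the second property, at least half of the voters then prefer $T$. For some $T$, \eqref{eq:stable} therefore gives $\alpha\ge l/(4t)$.
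\end{proof}

For a fixed $0<\eta<1$, taking $t=\lfloor n^\eta/9\rfloor$ shows that the factor $n^{1-\eta}$ requires $2^{\Omega(n^\eta)}$ questions.

\section{Conclusion and future works}

Knapsack ballots at the true costs can miss pairwise synergies entirely, and this raises the best stability factor from nearly logarithmic to $\Theta(\sqrt n)$. Announcing some projects as already funded removes this loss, up to a factor $\log\log n$, for interactions of any order. With hypothetical prices, the best factor is bounded exactly when the order of the interactions is bounded. These are worst-case statements. They do not prevent co-occurrence rates from being informative on real data, as observed by \citet{durand}.

The main question left open is whether polynomially many priced ballots give a constant factor for a fixed $k$, a case that Proposition~\ref{prop:number} does not cover. Our bounds for single bundles are not known to be tight: for plain ballots, the best factor lies between $\Omega(\sqrt n)$ and $O(n^{2/3})$. It also remains to settle the factor $\log\log n$ for conditional ballots, and the dependence on $k$ for priced ballots. Finally, we assumed sincere answers, and the incentives created by hypothetical questions deserve a study of their own.

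\begin{thebibliography}{99}

\bibitem[Anshu et al.(2021)]{anshu}
Anshu, A., Ben-David, S., Kundu, S. (2021). On query-to-communication lifting for adversary bounds. \emph{Computational Complexity Conference}. arXiv:2012.03415.

\bibitem[Becker et al.(2026)]{becker}
Becker, P., Greger, M., Peters, D. (2026). Existence of the core in approval-based committee elections. arXiv:2609.11912.

\bibitem[Benad\`e et al.(2021)]{benade}
Benad\`e, G., Nath, S., Procaccia, A.D., Shah, N. (2021). Preference elicitation for participatory budgeting. \emph{Management Science}, 67(5).

\bibitem[Blumrosen and Nisan(2009)]{blumrosen}
Blumrosen, L., Nisan, N. (2009). On the computational power of demand queries. \emph{SIAM Journal on Computing}, 39(4).

\bibitem[Cheng et al.(2020)]{cheng}
Cheng, Y., Jiang, Z., Munagala, K., Wang, K. (2020). Group fairness in committee selection. \emph{ACM Transactions on Economics and Computation}, 8(4).

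\bibitem[Connor(2026)]{connor}
Connor, F. (2026). Learning proportional committees from violation feedback. arXiv:2608.30111.

\bibitem[Durand and Pascual(2024)]{durand}
Durand, M., Pascual, F. (2024). Detecting and taking project interactions into account in participatory budgeting. arXiv preprint, March 2024.

\bibitem[Ebadian et al.(2022)]{ebadian}
Ebadian, S., Kahng, A., Peters, D., Shah, N. (2022). Optimized distortion and proportional fairness in voting. \emph{ACM Conference on Economics and Computation}.

\bibitem[Fairstein et al.(2021)]{fairstein}
Fairstein, R., Meir, R., Gal, K. (2021). Proportional participatory budgeting with projects interaction. arXiv:2106.05360.

\bibitem[G\"artner and Welzl(2001)]{gartner}
G\"artner, B., Welzl, E. (2001). A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25.

\bibitem[Goel et al.(2019)]{goel}
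Goel, A., Krishnaswamy, A.K., Sakshuwong, S., Aitamurto, T. (2019). Knapsack voting for participatory budgeting. \emph{ACM Transactions on Economics and Computation}, 7(2).

\bibitem[Goyal et al.(2023)]{goyal}
Goyal, M., Sarmasarkar, S., Goel, A. (2023). A mechanism for participatory budgeting with funding constraints and project interactions. arXiv:2305.11296.

\bibitem[Jain et al.(2020)]{jain}
Jain, P., Sornat, K., Talmon, N. (2020). Participatory budgeting with project interactions. \emph{International Joint Conference on Artificial Intelligence}.

\bibitem[Jiang et al.(2020)]{jiang}
Jiang, Z., Munagala, K., Wang, K. (2020). Approximately stable committee selection. \emph{ACM Symposium on Theory of Computing}. arXiv:1910.14008.

\bibitem[Kulkarni and Tal(2016)]{kulkarni}
Kulkarni, R., Tal, A. (2016). On fractional block sensitivity. \emph{Chicago Journal of Theoretical Computer Science}.

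\bibitem[Muroga(1971)]{muroga}
Muroga, S. (1971). \emph{Threshold Logic and Its Applications}. Wiley.

\bibitem[Skowron(2026)]{skowron}
Skowron, P. (2026). Core up-to-one for participatory budgeting with additive utilities. arXiv:2609.15928.

\bibitem[Song and Nguyen(2026)]{song}
Song, H., Nguyen, T. (2026). Ordinal Lindahl equilibrium for voting. arXiv:2603.04312.

\bibitem[Yuan and Tang(2024)]{yuan}
Yuan, J., Tang, S. (2024). Submodular participatory budgeting. arXiv:2406.13586.

\end{thebibliography}

\end{document}
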